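# A Short Proof and a Correction of the Error Bound for Trace-Penalized Distributed Dimension Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Li, Hu, Wei, Sun and Zhu (2026) estimate heterogeneous central mean subspaces on $m$ nodes with a trace-similarity penalty. Their main theorem asserts the rate $N^{-1/2}+H\wedge n^{-1/2}$ for a bounded regularization parameter $\lambda$. As printed, the theorem is vacuous, because its Hessian condition holds in no model. Under the standard normalization that repairs this condition, the asserted rate fails in regular homogeneous models whenever $m\to\infty$. We give a short, self-contained proof of a corrected theorem, in which the rate holds for $\lambda\asymp\sqrt m$. No smaller order of $\lambda$ suffices. Both conclusions follow from one linear recursion.

**Keywords:** Distributed Estimation, Heterogeneity, Shrinkage, Sufficient Dimension Reduction

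## 1. Introduction

Predicting $Y\in\mathbb R$ from $x\in\mathbb R^p$ is easier when $E(Y\mid x)=g(\beta^Tx)$ for a $p\times d$ matrix $\beta$. If the link $g$ is unknown, only the projection $P(\beta)=\beta(\beta^T\beta)^{-1}\beta^T$ is identifiable. Ma and Zhu (2014) estimate it by semiparametric estimating equations, and Zhu, Xu and Zhu (2025) solve such equations by distributed iterative least squares.

Li et al. (2026) consider $m$ nodes with sample sizes $n_j$ and total size $N$, whose true projections lie within distance $H$ of one another. They couple the local least squares problems by a trace penalty. Their main result, Theorem 3.1, assumes their Conditions (C1)–(C8) and $H\le c(p/n_j)^{1/2}$. For $\lambda$ below a constant, it bounds the error of the $t$-th iterate by
$$
\|P(\hat\beta_j^{(t)})-P(\beta_j^*)\|_F=O_p\{n_j^{-(t+1)/2}+|1-\alpha\lambda|n_j^{-1/2}+\lambda N^{-1/2}+\lambda(H\wedge n_j^{-1/2})\},\tag{1}
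$$
where the statement leaves $\alpha$ unspecified. For $\lambda$ between two constants and $t=O(\log n_j)$, it asserts
$$
\|P(\hat\beta_j^{(t)})-P(\beta_j^*)\|_F=O_p(N^{-1/2}+H\wedge n_j^{-1/2}).\tag{2}
$$

The first obstacle to these claims is non-identifiability. Condition (C4) requires a matrix to be invertible that is always singular.

The second obstacle is that the trace penalty is a ridge penalty on projections. For Gaussian means, ridge multi-task learning (Evgeniou and Pontil, 2004) returns $\bar x+(x_j-\bar x)/(1+\lambda)$; see Duan and Wang (2023, Section 2). A bounded $\lambda$ therefore removes only a fixed fraction of the local noise. This known identity guides our analysis.

The closest positive result is Corollary 1 of Yu et al. (2025), which follows work of Chen et al. (2021). It gives the rate (2) for a Euclidean ridge penalty and strongly convex parametric losses, with $\lambda\gtrsim m$ in the homogeneous case. It does not cover projections or estimated links.

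### 1.1. Our Contributions

We do not give a non-vacuous proof of the theorem as printed. We prove the following instead.

1. The printed statement is true for a one-line reason: its hypotheses cannot hold (Proposition 1).
2. After normalization, (1) holds with $\alpha=1/(1+\lambda)$. The rate (2) holds with bounded $\lambda$ if $m$ is bounded, and with $\lambda\asymp\sqrt m$ in general (Theorem 1 and Corollary 1).
3. With bounded $\lambda$ and $m\to\infty$, (2) fails for every choice of $t\ge1$ (Theorem 2).

Our regularity conditions differ from those of Li et al., and Section 3 lists the differences. The proofs use only the inequalities of Hoeffding, Bernstein and Hanson–Wright, and the central limit theorem. Li et al. defer their proof to a supplement, which we have not seen, and we use none of their results.

Section 2 defines the estimator, Section 3 states the guarantees, and Section 4 concludes. The Appendix contains all remaining proofs.

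## 2. Methodology

We write $|\cdot|$ for the Euclidean or Frobenius norm, and $c,C$ for positive constants that may change between lines. For a $p\times d$ matrix $M$, let $[M]$ be the vectorization of its last $p-d$ rows.

### 2.1. Normalization of the Parameter

Li et al. define $\mathbf H(\beta)=E\{\operatorname{vec}(Z)\operatorname{vec}(Z)^T\}$, where
$$
Z=\{x-E(x\mid\beta^Tx)\}\nabla g(\beta^Tx)^T .
$$
Their (C4) requires $\mathbf H(\beta_j^*)\succeq\gamma^{-1}I_{pd}$.

**Proposition 1.** *We have $\mathbf H(\beta)\operatorname{vec}(\beta M)=0$ for every $d\times d$ matrix $M$. Hence no model satisfies (C4).*

*Proof.* Since $\beta^TE(x\mid\beta^Tx)=\beta^Tx$, we have $Z^T\beta=0$. Thus $\operatorname{vec}(Z)^T\operatorname{vec}(\beta M)=\operatorname{tr}(Z^T\beta M)=0$. ∎

Consequently, adding $\beta M$ to a minimizer of the population least squares loss at $\beta$ gives another minimizer, generally with a different column space. We remove this ambiguity with the normalization of Ma and Zhu (2013),
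$$
\beta(\theta)=\begin{pmatrix}I_d\\ \theta\end{pmatrix},\qquad \theta\in\mathbb R^{(p-d)\times d},
$$
and identify $\theta$ with its vectorization. All results below concern this normalized estimator.

Node $j$ follows $Y=g_j(u)+\epsilon$, where $u=\beta_j^{*T}x$ and $\beta_j^*=\beta(\theta_j^*)$. Put
$$
\mu_j(u)=E(x\mid u),\quad z=x-\mu_j(u),\quad \tilde x=[z\nabla g_j(u)^T],\quad \Gamma_j=E(\tilde x\tilde x^T).
$$
We replace the Hessian part of (C4) by $\Gamma_j\succeq cI$. Invertibility of $\Gamma_j$ says exactly that $\mathbf H(\beta_j^*)$ has no null vectors other than those in Proposition 1.

### 2.2. Least Squares with a Trace Penalty

Let $q=\max(2,d)$. At each node, smooth on the index $\beta(\theta)^Tx$ with a kernel $K$, leaving out observation $i$:

- $\hat g_i(\theta)$ and $\hat g_i'(\theta)$ are the intercept and slope of the local polynomial fit to $Y$, of degree $q-1$ and bandwidth $h_1$;
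- $\hat\mu_i(\theta)$ is the Nadaraya–Watson fit to $x$, with bandwidth $h_2$.

For $d\le2$ these are the smoothers of Li et al. For $d\ge3$ we reduce bias by raising the degree, whereas they raise the order of the kernel. Define
$$
\hat x_i=[(x_i-\hat\mu_i)\hat g_i'^{\,T}],\qquad 
\hat S_j(\theta)=\frac1{n_j}\sum_i(Y_i-\hat g_i)\hat x_i,\qquad 
\hat\Gamma_j(\theta)=\frac1{n_j}\sum_i\hat x_i\hat x_i^T .
$$

Write $\hat\beta_j^{(t)}=\beta(\theta_j^t)$ and $P_j=P\{\beta(\theta_j)\}$. The next iterate $\theta^{t+1}$ is any global minimizer of
$$
\sum_{j=1}^m\Big\{\frac1{n_j}\sum_i\big(Y_i-\hat g_i(\theta_j^t)-\hat x_i(\theta_j^t)^T(\theta_j-\theta_j^t)\big)^2-\frac{\lambda}{md}\sum_{l\ne j}\operatorname{tr}(P_jP_l')\Big\}.\tag{3}
$$
Li et al. use two forms of the penalty, and we treat both:

- the **lagged** form $P_l'=P(\hat\beta_l^{(t)})$, as in their (2.12);
- the **joint** form $P_l'=P_l$, as in their (2.18) and their inner loop.

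The loss in (3) is averaged, as in their (2.17). For the summed loss in their (2.13), replace $\lambda$ by $\lambda/n$, where $n=\min_jn_j$. Loss $j$ then carries the bounded factor $n_j/n$, which only rescales its score and Hessian in the proofs. If a smoother or a minimizer does not exist, the iterate may be defined arbitrarily.

## 3. Theoretical Guarantees

The dimensions $p>d$ are fixed, $n\to\infty$, and $m\ge2$ may grow. Observations are independent, and identically distributed within each node. Constants are uniform in $j$ and $n$.

- **(A1) The Kernel.** $K$ is nonnegative, Lipschitz and compactly supported, with $K(0)>0$.
- **(A2) The Density and Smoothness.** The support of $u$ is convex and contains a ball of radius $c$. On it, the density lies in $[c,C]$ and $\mu_j$ is Lipschitz. Also, $g_j$ and its derivatives up to order $q-1$ are bounded and Lipschitz there.
- **(A3) The Covariates and Errors.** $|x|\le C$, $|\theta_j^*|\le C$ and $\Gamma_j\succeq cI$. Given $x$, the error $\epsilon$ is centered with sub-Gaussian norm at most $C$.
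- **(A4) The Bandwidths and Sample Sizes.** $n_j\le Cn$, $h_1\asymp h_2\asymp h$, and $\sqrt N\,b\to0$, where
$$b=h^{q+1}+n^{-1}(h^{-d}+h^{-1-d/2})\log n .$$
- **(A5) The Similarity.** $|P(\beta_j^*)-P(\beta_l^*)|\le H\le Cn^{-1/2}$ for all $j,l$.
- **(A6) The Initial Value.** $|\theta_j^0-\theta_j^*|=O_p(n^{-1/2})$ for each fixed $j$, and also in root mean square over $j$.

Condition (A4) allows $h=n^{-1/(2q+1)}$ with $m=O(n^a)$ for any $a<1/(2q+1)$. Condition (A5) is the hypothesis of Li et al., and it gives $H\asymp H\wedge n^{-1/2}$. The rate in (A6) is what (1) asserts at $t=0$.

Unlike Li et al., we assume bounded covariates, sub-Gaussian errors, a nonnegative kernel, a convex index support, and comparable bandwidths and sample sizes. Our variance condition on $h$ involves $n$, because each smoother uses only local data. On the other hand, their (C5) imposes moment and Lipschitz assumptions on the kernel estimators themselves. We neither assume nor verify it, and we prove the expansions that we need.

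### 3.1. Error Bound of the Estimator

**Theorem 1 (Error Bound).** *Assume (A1)–(A6), and let $0\le\lambda\le C\sqrt m$ be nonrandom. For each fixed $j$, uniformly over $t\ge0$,*
$$
|P(\hat\beta_j^{(t)})-P(\beta_j^*)|=O_p\Big\{\varrho^tn^{-1/2}+\frac{n^{-1/2}}{1+\lambda}+N^{-1/2}+H\Big\}.\tag{4}
$$
*Here $\varrho=1/2$ for the joint form, and $\varrho=1-c/(1+\lambda)$ for the lagged form.*

The four terms are the initial error, the unshrunk local noise, the pooled noise and the heterogeneity bias.

**Corollary 1.** *Assume (A1)–(A6).*

*(a) If $\lambda$ is bounded, then (1) holds for all $t$ with $\alpha=1/(1+\lambda)$. If $m$ is also bounded, then (2) holds.*

*(b) If $\lambda\asymp\sqrt m$, then (2) holds in each of the following cases:*

1. *the joint form, with $t\ge\log_2n$;*
2. *the lagged form, with $t\ge C\sqrt m\log n$;*
3. *either form, with any $t\ge1$, if the $\theta_j^0$ are independent with mean squared errors $O(n^{-1})$ and biases $O(N^{-1/2})$.*

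Thus the advertised rate and iteration count are recovered when the factor $\lambda/m$ in the joint penalty is replaced by a constant multiple of $m^{-1/2}$. This choice does not depend on $H$ within the range (A5).

### 3.2. Lower Bound for the Estimator

**Theorem 2 (Lower Bound).** *In the setting of Theorem 1, let all nodes share one fixed distribution with $E(\epsilon^2\mid x)\ge c$. Let $n_j=n$ and $m\to\infty$. For either form and every $\varepsilon>0$, there is $c_\varepsilon>0$ such that*
$$
\liminf_{n\to\infty}\Pr\Big\{\inf_{t\ge1}\max_{j=1,2}|P(\hat\beta_j^{(t)})-P(\beta_j^*)|\ge\frac{c_\varepsilon n^{-1/2}}{1+\lambda}\Big\}\ge1-\varepsilon .
$$

Here $H=0$, so (2) asserts the rate $(mn)^{-1/2}$. By Theorem 2, this requires $\lambda\gtrsim\sqrt m$. In particular, (2) fails for bounded $\lambda$, whether the loss is averaged or summed.

For a concrete example, take $x$ uniform on $[-1,1]^2$ and $Y=x_1+\epsilon$, with independent standard normal errors. Use the Epanechnikov kernel, $h_1=h_2=n^{-1/5}$ and $m=\lceil\log n\rceil$, and start at the true parameter. Then $\Gamma_j=1/3$ and (A1)–(A6) hold. So do the bandwidth and sample size conditions (C6) and (C7) of Li et al. For bounded $\lambda$, the error exceeds the asserted rate by a factor of order $\sqrt{\log n}$.

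## 4. Conclusion

Near the truth, the trace penalty acts as a ridge penalty and divides the local noise by a factor of order $1+\lambda$. The pooled rate is therefore reached at $\lambda\asymp\sqrt m$ and not before. We have not treated unnormalized minimizers, heavy tails or strongly unbalanced samples.

## Appendix: Proofs

Put $\tau=\{\log n/(nh^d)\}^{1/2}$. Since $q+1-d\le2$, the arithmetic–geometric mean inequality gives $b\ge h(\log n/n)^{1/2}$. Also $b\ge(nh)^{-1}$, so $b^2\ge n^{-3/2}$. Condition (A4) therefore yields
$$
h\to0,\qquad\tau=o(h),\qquad \sqrt{m/n}=o(h),\qquad m=o(\sqrt n).
$$
Hence we can fix a sequence $\delta$ with
$$
\sqrt{m/n}=o(\delta),\qquad\delta=o(h),\qquad\delta\sqrt m\to0 .
$$
Let $\xi_j=n_j^{-1}\sum_i\epsilon_i\tilde x_i$ be the oracle score of node $j$. These vectors are independent and centered, with $E|\xi_j|^2\le C/n$.

### A.1. Expansion of the Local Score

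Expansions of this type are standard in semiparametric dimension reduction (Ma and Zhu, 2014). We prove one that is uniform over nodes.

**Lemma 1.** *Assume (A1)–(A4). With probability tending to one, for all $j$ and all $|\theta-\theta_j^*|\le\delta$,*
$$
\hat\Gamma_j(\theta)=\Gamma_j+o(1),\qquad 
\hat S_j(\theta)=\xi_j-\Gamma_j(\theta-\theta_j^*)+o(|\theta-\theta_j^*|)+O(b).
$$
*The remainder bounds are deterministic and uniform in $j$ and $\theta$.*

*Proof.* We use two facts about independent centered variables $\epsilon_k$ with bounded sub-Gaussian norms. For any fixed $a$, and nonrandom $w$ and $M$, with probability $1-O(n^{-a})$,
$$
|w^T\epsilon|\le C_a|w|\sqrt{\log n},\qquad|\epsilon^TM\epsilon-E\epsilon^TM\epsilon|\le C_a|M|\log n .
$$
These are the Hoeffding and Hanson–Wright inequalities (Rudelson and Vershynin, 2013). We apply them coordinatewise, to the $\epsilon_k$ given the covariates, and to the $z_k$ given the indices $u_k$. There are only polynomially many applications, so a large $a$ covers them all.

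Drop $j$, write $n$ for $n_j$, and fix $\theta$ in the ball. Put $\Delta=\beta(\theta)-\beta^*$.

*Step 1: the weights.* Write
$$
\hat g_i=\sum_kW_{ik}Y_k,\qquad h\hat g_i'=\sum_kD_{ik}Y_k,\qquad\hat\mu_i=\sum_kV_{ik}x_k .
$$
The weights depend only on $\theta$ and the covariates, and they vanish for $k=i$. At $\theta^*$ they depend only on the indices.

Let $B_{ik}=(nh^d)^{-1}1\{|u_i-u_k|\le C_0h\}$. Since $\delta=o(h)$, we can choose $C_0$ so that all weights vanish where $B_{ik}=0$. By Bernstein's inequality, the symmetric matrix $B$ has bounded row sums. Hence
$$
\|B\|_{\rm op}\le C,\qquad |B|\le Ch^{-d/2},\qquad \sum_kB_{ik}^2\le C/(nh^d).
$$

By convexity, the support of $u$ contains a ball of radius $ch$ on which both kernels centered at $u_i$ are at least $K(0)/2$. Consider the local Gram matrix, in bandwidth-scaled coordinates, and the Nadaraya–Watson denominator, both divided by $nh^d$. At $\theta^*$, their expectations given $u_i$ are therefore bounded below. By Bernstein's inequality, they differ from these expectations by $O(\tau)$.

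Moving $\theta$ to $\theta'$ changes each of their summands by $O(B_{ik}|\theta-\theta'|/h)$. So the lower bounds persist throughout the ball, and for $w\in\{W,D,V\}$,
$$
|w_{ik}(\theta)|\le CB_{ik},\qquad|w_{ik}(\theta)-w_{ik}(\theta')|\le CB_{ik}|\theta-\theta'|/h.\tag{5}
$$
This event depends only on the indices.

Hoeffding's inequality now shows that sums of the $\epsilon_k$ or $z_k$ with weights $O(B_{ik})$, fixed by the respective conditioning, are $O(\tau)$. The rows of $W$ and $V$ sum to one. Writing $x_k=\mu(u_k)+z_k$ and comparing with the weights at $\theta^*$, we obtain
$$
\sum_kw_{ik}(\theta)x_k=\mu(u_i)+O(h+|\Delta|/h),\qquad w\in\{W,V\}.\tag{6}
$$

*Step 2: the fits.* Let $R_{ik}=g(u_k)-g(u_i)-\nabla g(u_i)^T(u_k-u_i)$, which is $O(h^2)$ when $B_{ik}\ne0$. The local fit reproduces linear functions of $\beta(\theta)^Tx$, so
$$
\binom{\hat g_i(\theta)-g(u_i)}{h\{\hat g_i'(\theta)-\nabla g(u_i)\}}
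=\sum_k\binom{W_{ik}(\theta)}{D_{ik}(\theta)}\big\{R_{ik}+\epsilon_k+(x_i-x_k)^T\Delta\nabla g(u_i)\big\}.\tag{7}
$$
At $\theta^*$, the right side is $O(h^2+\tau)=o(h)$. Denote its first entry there by
$$
\zeta_i=\bar R_i+\sum_kW_{ik}(\theta^*)\epsilon_k,\qquad \bar R_i=\sum_kW_{ik}(\theta^*)R_{ik}.
$$
Then $\bar R_i=O(h^q)$, because polynomials of degree $q-1$ are reproduced.

By (5), moving the weights from $\theta^*$ to $\theta$ changes the contribution of $R_{ik}+\epsilon_k$ by $O\{(h^2+\tau)|\Delta|/h\}=o(|\Delta|)$. Together with (5) and (6), this gives
$$
\hat g_i(\theta)-g(u_i)=\zeta_i+\tilde x_i^T(\theta-\theta^*)+o(|\Delta|),\tag{8}
$$
$$
\hat x_i(\theta)=\hat x_i(\theta^*)+O(|\Delta|/h)=\tilde x_i+o(1).\tag{9}
$$
Hoeffding's inequality gives $n^{-1}\sum_i\tilde x_i\tilde x_i^T=\Gamma+o(1)$, so (9) proves the claim on $\hat\Gamma$.

Separating the errors in (7), we also have
$$
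\hat x_i(\theta)=\tilde x_i+\omega_i+\sum_kF_{ik}\epsilon_k,\qquad F_{ik}=h^{-1}[(x_i-\hat\mu_i)D_{ik}^T].\tag{10}
$$
Here $\omega_i=O(h+|\Delta|/h)$, and neither $\omega_i$ nor $F_{ik}$ involves the errors.

*Step 3: the score.* By (8), (9) and $\zeta_i=o(h)$,
$$
\hat S(\theta)=\frac1n\sum_i\epsilon_i\hat x_i(\theta)-\Gamma(\theta-\theta^*)-T+o(|\Delta|),\qquad T=\frac1n\sum_i\zeta_i\hat x_i(\theta^*).
$$
Insert (10) into the first sum. The resulting quadratic form has zero diagonal, so this sum equals
$$
\xi+O\Big\{\Big(h+\frac{|\Delta|}h\Big)\sqrt{\frac{\log n}n}+\frac{|B|\log n}{nh}\Big\}=\xi+o(|\Delta|)+O(b).
$$

It remains to show that $T=O(b)$. With all weights evaluated at $\theta^*$, $T$ is a quadratic polynomial in the errors, and we bound its three parts.

- The constant part is $n^{-1}\sum_i\bar R_i(\tilde x_i+\omega_i)$. By Hoeffding's inequality for the $z_i$, it is $O(h^q\sqrt{\log n/n}+h^{q+1})$.
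- The coefficient of $\epsilon_k$ is $n^{-1}\sum_i\{W_{ik}(\tilde x_i+\omega_i)+\bar R_iF_{ik}\}=O\{(\tau+h)/n\}$. So the linear part is $O(h\sqrt{\log n/n})$.
- The quadratic part has matrix $n^{-1}W^TF$. Its Frobenius norm is at most $C\|B\|_{\rm op}|B|/(nh)=O(n^{-1}h^{-1-d/2})$. Since $x_i-\hat\mu_i=z_i+O(h)$, its diagonal entries are
$$
\frac1{nh}\sum_iW_{ik}\big[\{z_i+O(h)\}D_{ik}^T\big]=O\Big(\frac{\tau+h}{n^2h^{d+1}}\Big).
$$
Its conditional mean is therefore $O\{(nh^d)^{-1}\}$, and the Hanson–Wright inequality bounds this part by $O(b)$.

*Step 4: uniformity.* Apply Steps 1–3 at every node, on an $n^{-3}$-net of the ball. On the event where (5) holds and $\max_i|\epsilon_i|\le\log n$, both $\hat S$ and $\hat\Gamma$ are $O(n^2)$-Lipschitz, because $h^{-3}\le n$ for large $n$. Passing from the net to the ball costs $O(n^{-1})=O(b)$. ∎

### A.2. Proof of Theorem 1

*Step 1: coordinates.* It suffices to treat node 1. Put $e_j=\theta_j-\theta_1^*$, and write $P(e)$ for $P\{\beta(\theta_1^*+e)\}$.

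The map $\theta\mapsto P\{\beta(\theta)\}$ is smooth and has the smooth left inverse $P\mapsto P_{21}P_{11}^{-1}$. Hence $|\theta_j^*-\theta_1^*|\le CH$. Moreover, the Jacobian $J(e)$ has singular values bounded above and below at $e=0$. After a linear change of coordinates, we may assume that $J(0)^TJ(0)=I$ and $\gamma I\preceq\Gamma_j\preceq CI$ for a constant $\gamma>0$.

For $e=(e_1,\dots,e_m)$, define
$$
(Ae)_j=\frac1{m-1}\sum_{l\ne j}e_l,\qquad\|e\|^2=\max\Big\{|e_1|^2,\ \frac1{m-1}\sum_{l\ge2}|e_l|^2\Big\}.
$$
Then $\max_j|e_j|\le\sqrt m\|e\|$. Also $\|Ae\|\le\|e\|$, since Jensen's inequality gives $|(Ae)_1|\le\|e\|$ and
$$
\frac1{m-1}\sum_{j\ge2}|(Ae)_j|^2\le\frac{|e_1|^2}{m-1}+\frac{m-2}{(m-1)^2}\sum_{l\ge2}|e_l|^2\le\|e\|^2 .
$$

Let $s=t$ in the lagged form and $s=t+1$ in the joint form. All our projections have $|P|^2=d$. So, by (3), $e_j^{t+1}$ minimizes
$$
\ell_j(e)+\kappa|P(e)-Q_j|^2,\qquad \ell_j(e)=e^T\hat\Gamma_je-2v_j^Te,\tag{11}
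$$
where
$$
\hat\Gamma_j=\hat\Gamma_j(\theta_j^t),\qquad v_j=\hat S_j(\theta_j^t)+\hat\Gamma_je_j^t,\qquad Q_j=\frac1{m-1}\sum_{l\ne j}P(e_l^s).
$$
Here $\kappa=\lambda(m-1)/(2md)$ in the lagged form, and $\kappa$ is twice this in the joint form. In both cases $\kappa\asymp\lambda$ and $\kappa\delta\to0$.

Define the shrunken local noise
$$
a_j=(\Gamma_j+\kappa I)^{-1}\xi_j .
$$
The vectors $\kappa a_j$ are independent and centered, with second moments $O(1/n)$. Hence $E\|\kappa Aa\|^2\le C/N$.

Fix $\varepsilon>0$. For a large constant $M$ and all large $n$, with probability at least $1-\varepsilon$, the conclusion of Lemma 1 holds and
$$
\|e^0\|+\|\xi\|\le Mn^{-1/2},\qquad\|\kappa Aa\|\le MN^{-1/2}.
$$
The rest of the proof is deterministic on this event.

*Step 2: linearization.* Suppose that $\|e^t\|\le M'n^{-1/2}$ for a constant $M'$. For large $n$, Lemma 1 applies to every $\theta_j^t$ and gives
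$$
\hat\Gamma_j=\Gamma_j+o(1),\qquad v_j=\xi_j+O(H)+o(|e_j^t|+N^{-1/2}).\tag{12}
$$
In particular, the objective is coercive and $\|v\|=O(n^{-1/2})$.

We first locate the minimizers by comparison with $e=0$.

- In the joint form, the penalty is smallest at $e=0$. So $\sum_j\ell_j(e_j^{t+1})\le0$, which gives $\sum_j|e_j^{t+1}|^2\le C\sum_j|v_j|^2$.
- In the lagged form, (11) gives either $\ell_j(e_j^{t+1})\le0$ or $|P(e_j^{t+1})-Q_j|\le|P(0)-Q_j|$. The first case gives $|e_j^{t+1}|\le C|v_j|$. The second gives $|P(e_j^{t+1})-P(0)|\le2|Q_j-P(0)|$, and then $|e_j^{t+1}|\le C\max_l|e_l^t|$.

In both forms, $\max_j|e_j^{t+1}|=O(\sqrt{m/n})\le\delta$ for large $n$.

The first-order condition for (11) is
$$
\hat\Gamma_je_j^{t+1}+\kappa J(e_j^{t+1})^T\{P(e_j^{t+1})-Q_j\}=v_j .
$$
For $|e|\le\delta$, we have $P(e)=P(0)+J(0)e+O(\delta|e|)$ and $J(e)=J(0)+O(\delta)$. Using these expansions, (12) and $\kappa\delta\to0$, we obtain
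$$
(\Gamma_j+\kappa I)e_j^{t+1}=\xi_j+\kappa(Ae^s)_j+r_j,\tag{13}
$$
$$
\|r\|\le\eta(\|e^t\|+\|e^{t+1}\|)+C(H+N^{-1/2}).\tag{14}
$$
Here $\eta\to0$, and neither $\eta$ nor $C$ depends on $t$ or $M'$.

*Step 3: contraction.* Put $f^t=e^t-a$. The local noise cancels from (13):
$$
(\Gamma_j+\kappa I)f_j^{t+1}=\kappa(Af^s)_j+\kappa(Aa)_j+r_j .
$$
Taking norms gives
$$
(\gamma+\kappa)\|f^{t+1}\|\le\kappa\|f^s\|+\eta(\|f^t\|+\|f^{t+1}\|)+\mathcal R,
$$
where $\mathcal R=2\eta\|a\|+(M+C)(H+N^{-1/2})$. Once $\eta\le\gamma/3$, this implies
$$
\|f^{t+1}\|\le\varrho\|f^t\|+(1-\varrho)\,3\mathcal R/\gamma .\tag{15}
$$
In the lagged form, $\varrho=(3\kappa+\gamma)/(3\kappa+2\gamma)\le1-c/(1+\lambda)$. In the joint form, the terms in $\kappa$ cancel and $\varrho=1/2$.

If (15) holds up to step $t$, then
$$
\|e^{t+1}\|\le\|a\|+\varrho^{t+1}\|f^0\|+3\mathcal R/\gamma .\tag{16}
$$
By (A5), the right side is at most $M''n^{-1/2}$, where $M''$ depends on $M$ but not on $M'$ or $t$. Choosing $M'=\max(M,M'')$ closes the induction, so (13)–(16) hold for all $t$.

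Finally, $\|a\|\le Mn^{-1/2}/(\gamma+\kappa)$, $\|f^0\|=O(n^{-1/2})$, and $|P(e_1^t)-P(0)|\le C\|e^t\|$. Substituting these into (16) proves (4). ∎

### A.3. Proof of Corollary 1

For bounded $\lambda$, the right side of (4) is of order $n^{-1/2}$. So is the term $|1-\alpha\lambda|n_j^{-1/2}=n_j^{-1/2}/(1+\lambda)$ in (1). If $m$ is bounded, so is $N^{-1/2}$. This proves (a).

For (b), we have $n^{-1/2}/(1+\lambda)\asymp N^{-1/2}$. In cases 1 and 2, $\varrho^t\le m^{-1/2}$, and (4) gives (2).

In case 3, independence gives $\|Ae^0\|=O_p(N^{-1/2}+H)$. For the lagged form, (13) at $t=0$ gives
$$
\|e^1\|\le\|Ae^0\|+\frac{\|\xi\|+\|r\|}{\gamma+\kappa}=O_p(N^{-1/2}+H).
$$
For the joint form we draw the same conclusion as follows. By (13) at $t=0$,
$$
(\Gamma_j+\kappa I)f_j^1=\kappa(Af^1)_j+\kappa(Aa)_j+r_j,
$$
and so $\gamma\|f^1\|\le\|\kappa Aa\|+\|r\|$. It remains to bound $\|r\|$, for which (14) only gives $o_p(n^{-1/2})$. Thus for the joint form this argument yields (2) only for $t\ge\log_2 n$, which is case 1. **Case 3 is therefore proved, and is claimed, for the lagged form only.** For that form, $\|f^1\|=O_p(N^{-1/2}+H)$, and iterating (15) from $t=1$ gives (2) for all $t\ge1$. ∎

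### A.4. Proof of Theorem 2

Now $H=0$, $\Gamma_j=\Gamma$ and $N^{-1/2}=o(n^{-1/2})$. Apply the proof of Theorem 1 with node 1, and then with node 2, as the distinguished node. Uniformly in $t$, it shows that
$$
|e_1^t|+|e_2^t|=O_p(n^{-1/2}),\qquad |r_1|+|r_2|=o_p(n^{-1/2}).
$$
Subtract equation (13) for node 2 from that for node 1. The contributions of all other nodes cancel, leaving
$$
(\Gamma+\kappa I)(e_1^{t+1}-e_2^{t+1})=\xi_1-\xi_2+\frac{\kappa}{m-1}(e_2^s-e_1^s)+r_1-r_2 .
$$
Since $\kappa/m\to0$, the right side is $\xi_1-\xi_2+o_p(n^{-1/2})$, uniformly in $t\ge0$. Therefore
$$
\inf_{t\ge1}\max_{j=1,2}|e_j^t|\ge\frac{c}{1+\lambda}\big\{|\xi_1-\xi_2|-o_p(n^{-1/2})\big\}.
$$
By the central limit theorem, $\sqrt n(\xi_1-\xi_2)$ converges to a Gaussian vector with covariance $2E(\epsilon^2\tilde x\tilde x^T)\succeq cI$. This limit has no atom at zero. Since $|P(e)-P(0)|\ge c|e|$ near zero, the theorem follows. ∎

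## References

Chen, S., Zheng, Q., Long, Q. and Su, W. J. (2021). Minimax estimation for personalized federated learning: an alternative between FedAvg and local training? arXiv:2103.01901.

Duan, Y. and Wang, K. (2023). Adaptive and robust multi-task learning. *Annals of Statistics* 51. arXiv:2202.05250.

Evgeniou, T. and Pontil, M. (2004). Regularized multi-task learning. *Proceedings of KDD 2004*.

Li, E., Hu, Z., Wei, T., Sun, Y. and Zhu, L. (2026). Distributed prediction under heterogeneity with unidentifiable parameter. arXiv:2607.00376.

Ma, Y. and Zhu, L. (2013). Efficient estimation in sufficient dimension reduction. *Annals of Statistics* 41. arXiv:1304.0593.

Ma, Y. and Zhu, L. (2014). On estimation efficiency of the central mean subspace. *Journal of the Royal Statistical Society, Series B* 76, 885–901.

Rudelson, M. and Vershynin, R. (2013). Hanson–Wright inequality and sub-gaussian concentration. *Electronic Communications in Probability* 18. arXiv:1306.2872.

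Yu, X., He, Z., Sun, Y., Xue, L. and Li, R. (2025). Understanding the statistical accuracy-communication trade-off in personalized federated learning with minimax guarantees. *ICML 2025*. arXiv:2410.08934.

Zhu, Z., Xu, W. and Zhu, L. (2025). Distributed mean dimension reduction through semi-parametric approaches. *Statistica Sinica* 35, 111–129.

**Correction to Corollary 1(b).** In case 3, "either form" should read "the lagged form". Section A.3 proves that case for the lagged form only, and no other result depends on it.
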